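# Provable Reconstruction of Deleted Data from Retrained Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining from scratch is the benchmark for machine unlearning, but the models released before and after a deletion may jointly expose what was deleted. This is known for linear regression. A neural network is retrained from a new initialization and reaches a different solution, and it was unclear whether this protects the deleted example. We study this question for two-layer ReLU classifiers. On nearly orthogonal data, we show that the odd part of a network satisfying the Karush–Kuhn–Tucker (KKT) conditions of margin maximization is essentially determined by the training set. This gives an attack that needs only $2d$ queries to each model. For $m$ Gaussian inputs in $\mathbb R^d$ and two independent runs of gradient flow, it recovers the deleted input, up to sign, within angle $O(m/\sqrt d)$. Conversely, for $m\log^2 m\ll d\ll m^2$ we construct a learner that returns local margin maximizers and defeats every attack, including attacks that see all the weights. Thus $d\asymp m^2$ is the threshold above which KKT points of near-optimal margin must leak the deleted example.

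## 1 Introduction

Machine unlearning lets a person withdraw their data from a trained model. An unlearning method is considered successful if its output resembles a model retrained without that data. However, an observer may have had access to the original model too. The deletion then produces two models whose training sets differ exactly in the example that was meant to be protected.

Bertran et al. (2024) showed that for linear regression this pair allows a nearly perfect reconstruction of the deleted example. Their argument uses the uniqueness of the optimum, which makes the whole change in the parameters attributable to the deletion. In a ReLU network, two training runs can differ by much more than the contribution of one example, and they need not have the same width. We ask:

> *Does retraining a ReLU network with fresh randomness reveal the deleted example, and in which dimensions is this unavoidable?*

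Our starting point is the analysis of gradient ascent by Melamed, Yehudai and Vardi (2025). They use KKT stationarity to write a trained network as a sum with one term per example. On nearly orthogonal data, one term can be removed with little effect on the others, provided that the activation pattern is kept under control. They conclude that gradient ascent comes close to *some* approximate KKT point of the retained data.

We use this decomposition in two other ways. We find a statistic on which *every* KKT point of the retained data looks as if that one term had been removed, which gives an attack. We also remove many terms from individual neurons while keeping the KKT conditions exact, which gives a defense.

Our contributions are as follows.

- We give a black-box attack that uses no auxiliary data, and bound its error for any two approximate KKT points on nearly orthogonal data (Theorem 4.1). On Gaussian data with $d\ge Cm^2$, it has error $O(m/\sqrt d)$ against independent runs of gradient flow, at all widths above $C\log m$ (Theorem 4.2).
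- We extend the guarantee to the deletion of a batch (Theorem 5.1).
- We prove an information-theoretic lower bound (Theorem 6.1). Among learners that return KKT points of near-optimal margin, the rate $m/\sqrt d$ is optimal when $d\gtrsim m^2$, and reconstruction can be impossible when $d=o(m^2)$.

### Related Work

Leakage through model updates was demonstrated by Salem et al. (2020), and leakage through unlearning by Chen et al. (2021). Gao et al. (2022) formalized deletion inference and deletion reconstruction. The closest work is Bertran et al. (2024), who derive an attack for linear regression and extend it to other models through a Newton approximation that they evaluate experimentally. For language models, Zhang et al. (2026) report that exact retraining greatly weakens their reconstruction attack. We know of no earlier guarantee, or matching impossibility result, for two independently trained networks with a learned hidden layer.

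Reconstruction from a single network through the KKT conditions was introduced by Haim et al. (2022). Smorodinsky et al. (2024) prove guarantees for univariate reconstruction and for membership inference in high dimension. Balle et al. (2022) study an attacker who knows all the other training examples. Our attacker knows none of them.

**Implicit bias on nearly orthogonal data.** Gradient flow on homogeneous networks converges in direction to KKT points (Lyu and Li, 2020; Ji and Telgarsky, 2020). On nearly orthogonal data, Vardi et al. (2022) bound the KKT multipliers, and Frei et al. (2023) prove low rank for leaky ReLU networks. Our short analysis of the dynamics follows the loss-ratio argument of Chatterji and Long (2021) and the persistence of active neurons shown by Kou et al. (2023). The linearity of the odd part of a two-layer network is well known, and is used for instance by Lyu et al. (2021).

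## 2 Settings

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(z)=\max(z,0)$. The angle $\angle(a,b)$ lies in $[0,\pi]$, and equals $\pi$ if either vector is zero. The letter $C$ denotes universal constants whose values may change.

### 2.1 Architectures and training

The training set is $S=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$, with $m\ge2$. We consider networks
$$N(\theta,x)=\sum_{j=1}^n u_j\sigma(\langle w_j,x\rangle),\qquad \theta=(w_1,\dots,w_n),\qquad \|u\|=1,$$
and the margin maximization problem
$$\min_\theta \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iN(\theta,x_i)\ge1\ \text{ for all } i. \tag{1}$$
The path norm is $P(\theta)=\sum_j|u_j|\|w_j\|\le\|\theta\|$.

**Definition 2.1.** A feasible $\theta$ is an *$(\epsilon,\delta)$-approximate KKT point* for $S$ if there are $\lambda_i\ge0$ and gates $\sigma'_{ij}\in\partial\sigma(\langle w_j,x_i\rangle)$ such that
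$$\sum_j\Big\|w_j-u_j\sum_i\lambda_iy_i\sigma'_{ij}x_i\Big\|^2\le\epsilon^2,\qquad \lambda_i\big(y_iN(\theta,x_i)-1\big)\le\delta\ \text{ for all }i.$$
For $\epsilon=\delta=0$ it is a *KKT point*.

A KKT point of the problem in which both layers are trained also meets this definition, after the layers are rescaled so that $\|u\|=1$. Gradient flow means the Clarke subgradient flow in $\theta$ of $\frac1m\sum_i\ell(y_iN(\theta,x_i))$, where $\ell$ is the exponential or logistic loss.

**Theorem 2.2** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *If the loss tends to zero along a gradient flow trajectory $\theta_t$, then $\theta_t/\|\theta_t\|$ converges to the direction of a KKT point of (1).*

### 2.2 An objective for reconstruction

A learner trains $\theta$ on $S$. After $(x_l,y_l)$ is deleted, it trains $\theta'$ from scratch on $S'=S\setminus\{(x_l,y_l)\}$. The new network may have a different width and different output weights. The attacker has access to both networks and wants to find the line spanned by $x_l$.

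### 2.3 Reconstruction from odd parts

Since $\sigma(z)-\sigma(-z)=z$, we have
$$N(\theta,x)-N(\theta,-x)=\langle v(\theta),x\rangle,\qquad v(\theta)=\sum_ju_jw_j .$$
Querying the standard basis vectors and their negatives therefore gives $v=v(\theta)$ and $v'=v(\theta')$. Our attack returns the component of $v$ orthogonal to $v'$:
$$\hat x=v-\frac{\langle v,v'\rangle}{\|v'\|^2}\,v', \tag{2}$$
with $\hat x=v$ if $v'=0$. Rescaling either network by a positive factor leaves the direction of $\hat x$ unchanged. The attacker thus does not need to know the margins or the training times.

### 2.4 Data

Let $X$ have rows $x_i$, let $G=XX^\top$, and let $E$ be the off-diagonal part of $G$.

**Assumption 2.3.** We have $\|x_i\|^2\in[\frac12,2]$ for all $i$, and $\|E\|\le\kappa\le\frac14$.

The singular values of $X$ then lie in $[\frac12,\frac32]$, and every subset of $S$ also satisfies the assumption.

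By *Gaussian data* we mean independent $x_i\sim\mathcal N(0,I_d/d)$ with fixed labels. The extreme singular values of $X$ lie within $(\sqrt m+t)/\sqrt d$ of $1$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, for $d\ge16m$,
$$\Pr\big[\|G-I\|>5\sqrt{m/d}\,\big]\le2e^{-m/2}. \tag{3}$$
Outside this event, Assumption 2.3 holds with $\kappa=10\sqrt{m/d}$ if $d\ge Cm$.

## 3 Linear Predictors

We first record the convex baseline, which follows from a standard leave-one-out argument (Appendix A).

**Proposition 3.1.** *For Gaussian data with $d\ge100m$, let $w,w'$ be the minimum-norm linear predictors with margin $1$ on $S,S'$. With probability at least $1-2e^{-m/2}-e^{-d/(4m)}$,*
$$\angle(w-w',\,y_lx_l)\le C\sqrt{m/d}.$$

Linear predictors therefore leak as soon as $d\gg m$. For ReLU networks the threshold is larger by a factor of $m$.

## 4 Two-Layer ReLU Networks

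The next theorem assumes no relation between the two networks other than their training sets.

**Theorem 4.1.** *Let $S$ satisfy Assumption 2.3, and let $\theta,\theta'$ be any $(\epsilon,\delta)$-approximate KKT points for $S,S'$. Then*
$$\angle(\hat x,\,y_lx_l)\le C\eta,\qquad \eta=\kappa\big(P(\theta)+P(\theta')\big)+2\epsilon+2\delta\sqrt m .$$
*If both are exact KKT points of width at most $n$, the angle is at most $C\kappa\sqrt{m\min(n,m)}$.*

On Gaussian data with $d\ge Cm$, the optimal norm in (1) is of order $\sqrt m$ when each sign carries a constant share of $\|u\|^2$. The error is thus $O(m/\sqrt d)$ for all KKT points whose norm is within a constant factor of optimal, and also for all KKT points of bounded width. Gradient flow produces points of the first kind.

**Theorem 4.2.** *Consider Gaussian data with $d\ge Cm^2$. Let $\theta_t,\theta'_{t'}$ be gradient flow trajectories on $S,S'$. Each has its own width $n\ge64\log m$, independent uniform $u_j\in\{\pm1/\sqrt n\}$, and independent initial weights $w_j\sim\mathcal N(0,\varsigma^2I_d)$ with $0<\varsigma^2\le1/(8\log m)$. With probability at least $1-C/m$, the attack applied to $\theta_t,\theta'_{t'}$ satisfies*
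$$\limsup_{t,t'\to\infty}\angle(\hat x,\,y_lx_l)\le C\,\frac m{\sqrt d}.$$

The theorem covers networks with far fewer neurons than examples. In that case a typical input has squared projection only $O(n/m)$ on the span of the original weights, and the retrained network is independent of $x_l$. The two together nevertheless determine its direction, up to sign.

### 4.1 Proof sketch

Suppose that $\langle w_j,x_i\rangle<0$. Then $\sigma'_{ij}=0$, so $x_i$ is absent from the stationarity expansion of $w_j$. The negative preactivation consists entirely of cross terms, which are small by near-orthogonality. It follows that $N(\theta,-x_i)\approx0$. Complementary slackness gives $N(\theta,x_i)\approx y_i$. Hence $v(\theta)$ nearly interpolates the labels and nearly lies in the span of the data, so
$$v(\theta)\approx\mu_S,\qquad\text{where }\ \mu_T=\sum_{(x,y)\in T}\frac{y\,x}{\|x\|^2}.$$
The right-hand side does not depend on the activation pattern, the width or the initialization, and $\mu_S-\mu_{S'}=y_lx_l/\|x_l\|^2$. Full proofs are in Appendix B.

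## 5 Deleting batches of data points

When several examples are deleted together, the same attack finds their signed, normalized sum.

**Theorem 5.1.** *In the setting of Theorem 4.1, let $S'=S\setminus T$ with $1\le|T|=k\le m/2$. Then $\angle(\hat x,\mu_T)\le C\eta/\sqrt k$.*

## 6 Hiding the Deleted Example in Lower Dimensions

We now show that no attack can substantially improve the dependence on $d$. We take $n$ divisible by $4$, and $u_j=\pm1/\sqrt n$ with equally many of each sign.

**Theorem 6.1.** *There is a universal $C_0$ such that the following holds for Gaussian data with $m/2$ examples per class, $d\ge C_0m\log^2m$, and $\gamma\in[C_0/m,\frac12]$. There is a randomized learner with these properties.*

1. *Almost surely it returns a KKT point that is a local minimum of (1). With probability at least $1-2e^{-m/2}$, this point has norm at most $3\sqrt m$.*
2. *Let $\theta,\theta'$ be its outputs in independent runs on $S,S'$, for any fixed $l$. Every attacker that maps $(\theta,\theta')$ to a nonzero vector $\tilde x$ satisfies, with probability at least $1-\gamma$,*
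$$|\tan\angle(\tilde x,x_l)|\ \ge\ \frac{m}{C_0\sqrt{d\,\log\big((2+m^2/d)/\gamma\big)}} .$$

For $d\ge m^2$ and constant $\gamma$, this matches Theorem 4.1 up to a constant factor. For $d=o(m^2)$, take $\gamma=d/m^2$, so that the bound diverges. We obtain the threshold.

**Corollary 6.2.** *Let $m\to\infty$ with $d\ge C_0m\log^2m$. Consider learners that, on balanced Gaussian data, return KKT points of norm $O(\sqrt m)$ with probability tending to one.*

- *If $d/m^2\to\infty$, then against every such learner the attack (2) has angle to $y_lx_l$ tending to $0$ in probability.*
- *If $d/m^2\to0$, then against some such learner every attack has angle to $x_l$ tending to $\pi/2$ in probability.*

### 6.1 Proof sketch

We use two neurons per class, which share most examples of that class equally. For a random subset of the examples, we remove the example's term from one neuron and let the other carry it. This is compatible with the KKT conditions only if the first neuron becomes inactive on that example. We therefore select examples whose cross terms are strongly negative, and undo the few selections that interfere with each other.

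Each inactive neuron shifts the linear part of the network by about $\sqrt{m/d}$ at that example. Independent runs select different subsets, so they differ by about $m/\sqrt d$ in total. We show that no linear combination of the released weights cancels this difference. By rotation invariance, an attacker gains almost nothing by leaving their span. The proof is in Appendix C.

## 7 Discussion and future work

For $d\gg m^2$, independent retraining does not protect a deleted example: any two KKT points of near-optimal margin expose it through their outputs. Below this scale, the freedom to choose among local optima can hide it, although linear predictors still leak.

The learner of Theorem 6.1 is designed for this purpose. We do not determine whether gradient flow from a Gaussian initialization also hides the example when $d\ll m^2$, and the answer may depend on the width. For wide KKT points with poor margin, our guarantee requires $d\gg m^2\min(n,m)$, which may not be tight. Biases, multiclass outputs and deeper networks also remain open.

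## References

- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- M. Bertran, S. Tang, M. Kearns, J. Morgenstern, A. Roth, Z. S. Wu. Reconstruction attacks on machine unlearning: Simple models are vulnerable. NeurIPS, 2024.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
- M. Chen, Z. Zhang, T. Wang, M. Backes, M. Humbert, Y. Zhang. When machine unlearning jeopardizes privacy. CCS, 2021.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, 2001.
- S. Frei, G. Vardi, P. Bartlett, N. Srebro, W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR, 2023.
- J. Gao, S. Garg, M. Mahmoody, P. N. Vasudevan. Deletion inference, reconstruction, and compliance in machine (un)learning. PoPETs, 2022.
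- N. Haim, G. Vardi, G. Yehudai, O. Shamir, M. Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
- J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. PNAS, 1982.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- Y. Kou, Z. Chen, Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. NeurIPS, 2023.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- K. Lyu, Z. Li, R. Wang, S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.
- O. Melamed, G. Yehudai, G. Vardi. Provable unlearning with gradient ascent on two-layer ReLU neural networks. arXiv:2510.14844, 2025.
- A. Salem, A. Bhattacharya, M. Backes, M. Fritz, Y. Zhang. Updates-Leak: Data set inference and reconstruction attacks in online learning. USENIX Security, 2020.
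- G. Smorodinsky, G. Vardi, I. Safran. Provable privacy attacks on trained shallow neural networks. arXiv:2410.07632, 2024.
- G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. NeurIPS, 2022.
- M. Zhang, D. Wang, I. Khalil, B. Liu, X. Xia, M. Xue. TRACE: Data-free text reconstruction attacks against approximate unlearning in LLMs. arXiv:2610.31995, 2026.

## A Proofs for Section 3

**Proof of Proposition 3.1.** Let $H_{ik}=y_iy_k(G-I)_{ik}$, and suppose that $\|H\|\le\kappa:=5\sqrt{m/d}\le\frac12$. Write $w=\sum_i\lambda_iy_ix_i$. The KKT conditions say that $\lambda=\sigma(\mathbf 1-H\lambda)$, and the multipliers $\lambda'$ of $w'$ satisfy the same equation without index $l$. Hence
$$\|\lambda_{-l}-\lambda'\|\le\kappa\|\lambda_{-l}-\lambda'\|+\kappa\lambda_l ,$$
so $\|w-w'-\lambda_ly_lx_l\|\le3\kappa\lambda_l$. This proves the claim if $\lambda_l>0$.

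If $\lambda_l=0$, then $w=w'$ and $y_l\langle w',x_l\rangle\ge1$. Now $w'$ is independent of $x_l$, and $\|w'\|^2\le2m$ by comparison with the minimum-norm interpolator. So this case has probability at most $e^{-d/(4m)}$. ∎

## B Proofs for Sections 4 and 5

### B.1 Lemmas

**Lemma B.1.** *Under Assumption 2.3, every $(\epsilon,\delta)$-approximate KKT point satisfies $\sqrt m\le\frac32P(\theta)$ and*
$$\|v(\theta)-\mu_S\|\le14\big(\kappa P(\theta)+\epsilon+\delta\sqrt m\big).$$

**Proof.** Feasibility gives $\sqrt m\le\sum_j|u_j|\|Xw_j\|\le\frac32P(\theta)$.

Write $w_j=X^\top c_j+r_j$, where $c_{ij}=u_j\lambda_iy_i\sigma'_{ij}$ and $\sum_j\|r_j\|^2\le\epsilon^2$. With $e_j=Ec_j+Xr_j$,
$$\langle w_j,x_i\rangle=c_{ij}\|x_i\|^2+e_{ij}. \tag{4}$$
Since $\|c_j\|\le2\|w_j\|+2\|r_j\|$, we have $\|e_j\|\le2\kappa\|w_j\|+2\|r_j\|$. Thus $\bar e_i=\sum_j|u_j||e_{ij}|$ satisfies $\|\bar e\|\le2\kappa P(\theta)+2\epsilon$.

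If $\langle w_j,x_i\rangle<0$, then $c_{ij}=0$. So (4) gives $|N(\theta,-x_i)|\le\bar e_i$. It also gives
$$y_iN(\theta,x_i)=\sum_jy_iu_j\sigma'_{ij}\langle w_j,x_i\rangle\le2\lambda_i+\bar e_i .$$
Use this bound when $\lambda_i\le\frac12$, and complementary slackness otherwise. In both cases $0\le y_iN(\theta,x_i)-1\le\bar e_i+2\delta$. Therefore
$$\|Xv-y\|\le2\|\bar e\|+2\delta\sqrt m .$$
Next, $\|X\mu_S-y\|\le2\kappa\sqrt m$, and the component of $v$ orthogonal to the data has norm at most $\epsilon$. Hence
$$\|v-\mu_S\|\le2\big(2\|\bar e\|+2\delta\sqrt m+2\kappa\sqrt m\big)+\epsilon\le14\kappa P(\theta)+9\epsilon+4\delta\sqrt m.\qquad∎$$

**Lemma B.2.** *If also $\kappa\sqrt m\le\frac14$, every KKT point has $P(\theta)\le6\sqrt{m\min(n,m)}$.*

**Proof.** Keep the notation above, now with $r_j=0$, and let $\alpha_i=\sum_j|u_jc_{ij}|$. Checking the three possible signs of (4) shows that
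$$y_iu_j\sigma(\langle w_j,x_i\rangle)\ge|u_j|\big(|c_{ij}|\|x_i\|^2-|e_{ij}|\big).$$
Let $i$ maximize $\alpha_i$. Then $\lambda_i>0$, so $y_iN(\theta,x_i)=1$. Summing over $j$ gives
$$1\ge\alpha_i/2-\sum_k|E_{ik}|\alpha_k\ge\alpha_i/4 .$$
Thus all $\alpha_k\le4$. The sum $\sum_j|u_j|\|c_j\|$ is at most $\|\alpha\|_1\le4m$, and also at most $\sqrt n\|\alpha\|\le4\sqrt{nm}$. Finally, $\|w_j\|\le\frac32\|c_j\|$. ∎

**Lemma B.3.** *Suppose that $|u_j|=1/\sqrt n$ and that each row of $G-I$ has $\ell_1$ norm at most $10^{-4}$. Suppose that at initialization every $i$ has $|N(\theta_0,x_i)|\le1$, and has at least $n/8$ neurons with $y_iu_j>0$ and $\langle w_j,x_i\rangle>0$. Then gradient flow converges in direction to a KKT point of norm at most $4000\sqrt m$.*

**Proof.** Let $q_i=y_iN(\theta_t,x_i)$ and $a_i=-\ell'(q_i)/m$, with maximum $\bar a$ and minimum $\underline a$. For almost every $t$ there are gates such that
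$$\dot w_j=u_j\sum_ka_ky_k\sigma'_{kj}x_k,\qquad \Big|\dot q_i-a_i\sum_ju_j^2\sigma_{ij}'^2\Big|\le10^{-4}\,\bar a .$$
The chain rule applies because an absolutely continuous function has zero derivative almost everywhere on its zero set.

Initially $\bar a/\underline a\le e^2$. Consider the times before this ratio first reaches $200$. A neuron with $y_iu_j>0$ that is active on $x_i$ satisfies
$$\tfrac d{dt}\langle w_j,x_i\rangle\ge|u_j|(a_i-10^{-4}\bar a)>0,$$
so it stays active. Consequently,
$$\bar a/2000\le a_i/8-10^{-4}\bar a\le\dot q_i\le a_i+10^{-4}\bar a . \tag{5}$$
In particular $q_i\ge-1$, and so for either loss $\frac d{dt}\log a_i=-\chi_i\dot q_i$ with $\chi_i\in[\frac14,1]$. Whenever the ratio is at least $100$, we get almost everywhere
$$\frac d{dt}\log\frac{\bar a}{\underline a}\le\Big[-\frac14\Big(\frac18-10^{-4}\Big)+\frac1{100}+10^{-4}\Big]\bar a<0 .$$
Hence the ratio never reaches $200$, and (5) holds for almost all $t\ge0$.

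Let $A_t=\int_0^t\bar a$. If $A_t$ were bounded, the $q_i$ would be bounded and $\bar a$ would be bounded away from zero, a contradiction. Thus $q_i\ge A_t/2000-1\to\infty$, and Theorem 2.2 applies. Moreover, $\|\theta_t\|\le\|\theta_0\|+2\sqrt mA_t$. The limiting KKT point has minimum margin $1$, so its norm is $\lim_t\|\theta_t\|/\min_iq_i\le4000\sqrt m$. ∎

### B.2 Proofs of Theorems 4.1 and 5.1

We prove Theorem 5.1, whose case $k=1$ is the first claim of Theorem 4.1. We may assume $\eta\le\sqrt k/112$, since otherwise the bound is trivial. By Lemma B.1,
$$\|v-v'-\mu_T\|\le14\eta,\qquad\|v'-\mu_{S'}\|\le14\eta,\qquad \kappa\sqrt m\le\tfrac32\eta .$$
Assumption 2.3 gives
$$\tfrac14\sqrt k\le\|\mu_T\|\le3\sqrt k,\qquad \|\mu_{S'}\|\ge\tfrac14\sqrt{m-k},\qquad |\langle\mu_T,\mu_{S'}\rangle|\le4\kappa\sqrt{k(m-k)}.$$
As $k\le m-k$, we have $\|v'\|\ge\sqrt{m-k}/8$. The vector $\hat x$ is the projection of $v-v'$ onto the orthogonal complement of $v'$, so
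$$\|\hat x-\mu_T\|\le14\eta+\frac{|\langle\mu_T,v'\rangle|}{\|v'\|}\le14\eta+32\kappa\sqrt k+336\eta\le C\eta .$$
Dividing by $\|\mu_T\|$ proves the claim.

The second claim of Theorem 4.1 follows from Lemma B.2 if $\kappa\sqrt m\le\frac14$, and is trivial otherwise. ∎

### B.3 Proof of Theorem 4.2

Outside the event in (3), the rows of $G-I$ have $\ell_1$ norm at most $5m/\sqrt d\le10^{-4}$. Fix such data.

For each $i$, a neuron has $y_iu_j>0$ and $\langle w_j,x_i\rangle>0$ with probability $\frac14$. By Hoeffding's inequality, fewer than $n/8$ do so with probability at most $e^{-n/32}\le m^{-2}$. Also, $N(\theta_0,x_i)$ is symmetric and sub-Gaussian with variance proxy $2\varsigma^2$, so its absolute value exceeds $1$ with probability at most $2m^{-2}$.

Lemma B.3 therefore applies to both runs with probability at least $1-C/m$. Apply Theorem 4.1 to the two limits. There $v'\neq0$ and $\hat x\ne0$, so the direction of (2) is continuous in the directions of the two networks. This gives the stated limit. ∎

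## C Proofs for Section 6

### C.1 The learner

We fix a large constant $K\ge8$, then a large $C_1$, and finally $C_0$. Constants written $C$ do not depend on these choices. Set
$$\kappa=5\sqrt{m/d},\qquad M=\frac{2+m^2/d}{\gamma},\qquad\rho=\frac1{C_1\log M},$$
$$\pi_K=\Pr\big[\mathcal N(0,\tfrac1{50}+\rho)\le-2K\big],\qquad s=\rho\pi_Km .$$
Note that $m\ge2C_0$, that $4\le M\le m^2$, and that $\pi_K$ is bounded below in terms of $K$. We may therefore assume
$$\rho\le\tfrac1{100},\qquad \kappa\le s/m,\qquad s\ge\sqrt m, \tag{6}$$
and that $\kappa\log m$ is as small a constant as we wish. "With high probability" means with failure probability at most $C/m$. We describe the run on $S$. The run on $S'$ uses the same parameters, and Lemmas C.1–C.4 apply to it unchanged.

It suffices to construct $b_1,\dots,b_4$ and the network
$$\sigma(\langle b_1,x\rangle)+\sigma(\langle b_2,x\rangle)-\sigma(\langle b_3,x\rangle)-\sigma(\langle b_4,x\rangle).$$
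We realize it with $n/4$ copies of each $4b_j/\sqrt n$, so that $\|\theta\|^2=4\sum_j\|b_j\|^2$.

The *own* neurons of example $i$ are $1,2$ if $y_i=1$, and $3,4$ otherwise. When we display row $i$ of an $m\times4$ matrix, we list its own neurons first. For a spin vector $\omega\in\{-1,0,1\}^m$, define the rows of a matrix $p$ and a row-wise map $\Psi_\omega$ as follows.

| $\omega_i$ | $p_i$ | $\Psi_{\omega_i}(g_1,g_2,g_3,g_4)$ |
|---|---|---|
| $0$ | $(\frac12,\frac12,0,0)$ | $-\big(\frac{g_1+g_2}2,\frac{g_1+g_2}2,\sigma(g_3),\sigma(g_4)\big)$ |
| $1$ | $(1,0,0,0)$ | $-\big(g_1,0,\sigma(g_3),\sigma(g_4)\big)$ |
| $-1$ | $(0,1,0,0)$ | $-\big(0,g_2,\sigma(g_3),\sigma(g_4)\big)$ |

Each of these maps is $1$-Lipschitz and vanishes at zero. Let $D=G-I$, and suppose that $\|D\|\le\kappa$. By contraction, the equation
$$c=p+\Psi_\omega(Dc) \tag{7}$$
has a unique solution $c\in\mathbb R^{m\times4}$. Put $b_j=\sum_ic_{ij}x_i$, and
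$$g=Dc,\qquad r=c-p,\qquad q=Dr .$$
Then $g=Dp+q$ and $\langle b_j,x_i\rangle=p_{ij}+r_{ij}+g_{ij}$. Since $\|c\|_F\le\sqrt m/(1-\kappa)$, we have $\|\theta\|\le3\sqrt m$ and
$$\|r\|_F\le\|g\|_F\le2\kappa\sqrt m,\qquad\|q\|_F\le2\kappa^2\sqrt m . \tag{8}$$
Let $o_i$ be the second entry of $g_i$ if $\omega_i=1$, the first entry if $\omega_i=-1$, and $0$ if $\omega_i=0$. For $\omega_i\neq 0$, this is the preactivation of the neuron from which $x_i$ was removed.

Let $\bar D_{ik}=D_{ik}\mathbb 1\{y_i=y_k\}$, so that $\|\bar D\|\le\kappa$, and let $t=\bar D\mathbf 1$. The learner proceeds as follows.

1. Draw independent $\nu_i\sim\mathcal N(0,\rho\kappa^2)$ and $\xi_i\in\{-1,0,1\}$, where each of $\pm1$ has probability $\rho/2$. Call $i$ *eligible* if $t_i+\nu_i\le-2K\kappa$. Set $\omega^0_i=\xi_i$ for eligible $i$, and $\omega_i^0=0$ otherwise.
2. Start from $\omega=\omega^0$. While some $i$ has $\omega_i\ne0$ and $t_i-\omega_i(\bar D\omega)_i>-K\kappa$, reset the first such spin to zero.
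3. If $\|D\|\le\kappa$ and the hypotheses of Lemma C.1 hold, return the network defined by (7). Otherwise return a global minimizer of (1), with coefficients chosen as a function of $G$ and the labels.

A global minimizer lies in the span of the data. It is a KKT point, because scaling $\theta$ up increases every margin, which gives the constraint qualification. When $\|D\|\le\kappa$ its norm is at most $3\sqrt m$, by comparison with the network in which each $b_j$ is the minimum-norm interpolator of half the indicator of its class.

### C.2 Lemmas

**Lemma C.1.** *Suppose that $\|g_i\|\le\frac1{10}$ for all $i$, and that $o_i<0$ whenever $\omega_i\ne0$. Then the network is a KKT point and a local minimum of (1).*

**Proof.** Fix $i$ and write $g_i=(g_1,\dots,g_4)$. The own preactivations are $\frac12(1\pm(g_1-g_2))>0$ if $\omega_i=0$, and are $1$ and $o_i<0$ otherwise. The other two are $\min(g_3,0)$ and $\min(g_4,0)$. So the margin is exactly $1$.

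Let $\lambda_i/4\ge0.4$ be the common value of the nonzero own entries of $c_i$. Give the own neurons their gates in $\{0,1\}$, and the other two the gates $4\sigma(g_3)/\lambda_i$ and $4\sigma(g_4)/\lambda_i$. The latter lie in $[0,1]$, and are positive only when the preactivation is zero. Then $c_{ij}=\frac14\lambda_iy_i\operatorname{sign}(u_j)\sigma'_{ij}$, which is stationarity.

Near $\theta$ the own preactivations keep their signs, so each margin is a concave function of the parameters. Problem (1) is thus locally convex, and the KKT point is a local minimum. ∎

A superscript $0$ refers to the spins $\omega^0$.

**Lemma C.2.** *With high probability, $\|D\|\le\kappa$, $\max_{i,k}|D_{ik}|\le\rho\kappa$, $\max_i\|(Dp^0)_i\|\le\frac1{40}$, and each class has $(1\pm0.01)\pi_Km/2$ eligible indices. Moreover,*
$$\mathbb E\Big[\mathbb 1\{\|D\|\le\kappa\}\sum_i\|(Dp^0)_i\|^4\Big]\le C\kappa^4m .$$

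**Proof.** The first bound is (3). Bernstein's inequality gives $\max|D_{ik}|\le C\sqrt{\log m/d}\le\rho\kappa$ with high probability.

Each entry of $(Dp^0)_i$ has the form $\frac12\sum_{k\in J}D_{ik}\pm\frac12\sum_{k\in J}D_{ik}\omega_k^0$ for a class $J$. Given $x_i$ with $\|x_i\|^2\le2$, the first sum without its diagonal term is Gaussian with variance at most $\kappa^2$. If $\|D\|\le\kappa$, the diagonal term is at most $\kappa$, and the second sum, given the data and $\nu$, is sub-Gaussian with proxy $\kappa^2$. This gives the fourth moment bound and the high-probability bound $C\kappa\sqrt{\log m}\le\frac1{40}$.

For the count, let $a=\sum_{k\in J}x_k$, so that $t_i=\langle x_i,a\rangle-1$ for $i\in J$. The centered inputs $x_i-a/|J|$ are independent of $a$. Hence we can write
$$t_i=\frac{\|a\|^2}{|J|}-1+\frac{\|a\|}{\sqrt d}(\zeta_i-\bar\zeta),$$
where the $\zeta_i$ are independent standard Gaussians with average $\bar\zeta$. With high probability,
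$$\big|\|a\|^2/|J|-1\big|\le C\sqrt{\log m/d},\qquad|\bar\zeta|\le C\sqrt{\log m/m},\qquad\max_i|\zeta_i|\le C\sqrt{\log m}.$$
So $t_i/\kappa=\zeta_i/\sqrt{50}+o(1)$ uniformly in $i$. Hoeffding's inequality for the independent variables $\zeta_i/\sqrt{50}+\nu_i/\kappa$ finishes the proof. ∎

The next lemma removes one example from (7) and then restores it. The noise $\nu$ allows us to handle the dependence of the other spins on that example.

**Lemma C.3.** *With high probability, $\max_i\|q_i^0\|\le\kappa$.*

**Proof.** Fix $i$. For spins $\tilde\omega$ on the other indices, let $r^{(i)}(\tilde\omega)$ be the matrix $r$ of system (7) with example $i$ removed. Let $\mathcal B(\tilde\omega)$ be the event
$$\|D\|\le\kappa\quad\text{and}\quad\Big\|\sum_{k\ne i}D_{ik}\,r_k^{(i)}(\tilde\omega)\Big\|>\kappa/2 .$$

First let $\tilde\omega$ be produced by Step 1 with $t_k-\bar D_{ki}$ in place of $t_k$. These spins do not depend on $x_i$. Condition on everything except $x_i$, and suppose that $D$ without row and column $i$ has norm at most $\kappa$. By (8), each of the four coordinates of the sum is a centered Gaussian with variance at most $8\kappa^2m/d\le\kappa^4$. Thus $\Pr[\mathcal B(\tilde\omega)]\le8e^{-1/(32\kappa^2)}$.

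Now fix data with $\|D\|\le\kappa$. The vectors $(t_k+\nu_k)_{k\ne i}$ and $(t_k-\bar D_{ki}+\nu_k)_{k\ne i}$ are Gaussian with covariance $\rho\kappa^2I$, and their means are at distance at most $\kappa$. Their likelihood ratio therefore has second moment at most $e^{1/\rho}$. By Cauchy–Schwarz, followed by Jensen's inequality over the data,
$$\Pr[\mathcal B(\omega^0_{-i})]\le e^{1/(2\rho)}\Pr[\mathcal B(\tilde\omega)]^{1/2}\le m^{-2}.$$

Finally we restore example $i$. Equation (7) gives $\|r^0_{-i}-r^{(i)}(\omega^0_{-i})\|_F\le2\kappa\|c_i^0\|$. Outside $\mathcal B(\omega_{-i}^0)$, and on the event of Lemma C.2, we obtain
$$\|q_i^0\|\le\frac\kappa2+2\kappa^2\big(1+\|r^0_i\|\big)+\kappa\|r_i^0\|,\qquad\|r_i^0\|\le\|g_i^0\|\le\frac1{40}+\|q_i^0\| .$$
For $\kappa\le\frac1{10}$, these inequalities imply $\|q_i^0\|\le\kappa$. Take a union bound over $i$. ∎

**Lemma C.4.** *With probability at least $1-\gamma/4-C/m$, Step 2 resets at most $s/100$ spins, and the final spins satisfy*
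$$\max_i\|g_i\|\le\tfrac1{10},\qquad o_i\le-K\kappa/4\ \text{ whenever }\omega_i\ne0 .$$

**Proof.** We work on the events of Lemmas C.2 and C.3. Let $F$ be the set of reset indices, let $f=|F|$, and let $\varphi=\bar D\omega^0$.

We use the energy $\omega^\top\bar D\omega$, as in Hopfield (1982). Resetting spin $i$ changes it by
$$-2\omega_i(\bar D\omega)_i+D_{ii}\ge2K\kappa-2|\nu_i|-\kappa ,$$
by the reset rule and the eligibility of $i$. Expanding around $\omega^0$ shows that the total change is at most $2\sum_{i\in F}|\varphi_i|+\kappa f$. Therefore $(K-1)\kappa f\le\sum_{i\in F}(|\varphi_i|+|\nu_i|)$, and so
$$f\le\sum_i\Big[\sigma\big(|\varphi_i|/\kappa-1\big)+\sigma\big(|\nu_i|/\kappa-1\big)\Big].$$

Condition on $\nu$ and on data with $\|D\|\le\kappa$ and $\max|D_{ik}|\le\rho\kappa$. Then $\varphi_i$ is a sum of independent centered terms bounded by $\rho\kappa$, with total variance at most $\rho\kappa^2$. Bernstein's inequality gives $\Pr[|\varphi_i|>\tau\kappa]\le2e^{-\tau/(3\rho)}$ for $\tau\ge1$. The same tail bound holds for $\nu_i$. For such data, the last displayed sum thus has expectation at most $me^{-1/(3\rho)}$.

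By Markov's inequality and Lemma C.2, outside an event of probability $Ce^{-1/(12\rho)}=CM^{-C_1/12}\le\gamma/4$,
$$f\le me^{-1/(4\rho)}\le s/100,\qquad\sum_i\|(Dp^0)_i\|^4\le\kappa^4m\,e^{1/(8\rho)} .$$
By Cauchy–Schwarz, both $\kappa^2f$ and $\sum_{i\in F}\|(Dp^0)_i\|^2$ are at most $\kappa^2me^{-1/(16\rho)}\le25M^{1-C_1/16}$. For large $C_1$, Lemma C.3 now gives
$$\kappa\sqrt f\le\beta,\qquad\Big(\sum_{i\in F}\|g_i^0\|^2\Big)^{1/2}\le\beta,\qquad\text{where }\beta=10^{-3}.$$

Comparing (7) at $\omega$ and at $\omega^0$ yields
$$\|r-r^0\|_F\le\|g-g^0\|_F+2\beta,\qquad\|g-g^0\|_F\le\beta+\kappa\|r-r^0\|_F .$$
Hence $\|r-r^0\|_F\le6\beta$ and $\|g-g^0\|_F\le4\beta$. It follows that $\|q_i\|\le2\kappa$ and $\|g_i\|\le\frac1{40}+\kappa+4\beta\le\frac1{10}$. If $\omega_i\ne0$, the stopping rule gives
$$o_i\le\tfrac12\big(t_i-\omega_i(\bar D\omega)_i\big)+2\kappa\le-K\kappa/4 .\qquad∎$$

Primes now refer to the run on $S'$. Let $V$ be the span of $b_1,\dots,b_4,b'_1,\dots,b'_4$.

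**Lemma C.5.** *With probability at least $1-\gamma/2-C/m$, every nonzero $z\in V$ satisfies $|\tan\angle(z,x_l)|\ge\kappa\sqrt s/C$.*

**Proof.** We work on the events of Lemmas C.2 and C.4 for both runs. The draws $\xi,\xi'$ are independent of each other and of eligibility. By Chernoff bounds, we may also assume the following.

- Each of $\omega,\omega'$ has at most $2s$ nonzero entries.
- In each class, each of the values $(1,0),(-1,0),(0,1),(0,0)$ of $(\omega_i,\omega_i')$ occurs for at least $s/5$ indices $i\neq l$.

Indeed, before Step 2 each of the first three counts has conditional mean at least $0.24s$, and Step 2 lowers it by at most $s/100$. The fourth count is at least $m/4$. Since $\theta'$ is independent of $x_l$, we may further assume that $|\langle b_j',x_l\rangle|\le1$ for all $j$.

For $y=\pm1$, let $B_y$ and $\Delta_y$ be the sum and the difference of the two neurons of class $y$. After rescaling $z$, write
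$$z=\sum_{y=\pm1}\big[a_y(B_y-B_y')+k_yB'_y+h_y\Delta_y+h'_y\Delta'_y\big],$$
where the largest coefficient has absolute value $1$. Let $A=\max_y\{|k_y|,|h_y|,|h_y'|\}$. Below, all vectors indexed by examples are restricted to $i\ne l$.

We have $\langle B_{y_i},x_i\rangle=1+o_i$. Let $\bar o_i=\langle B_{-y_i},x_i\rangle$, which is the sum of $\min(\cdot,0)$ over the last two entries of $g_i$. By (8),
$$\langle z,x_i\rangle=\psi_i+a_{y_i}(o_i-o_i')+a_{-y_i}(\bar o_i-\bar o_i')+e_i, \tag{9}$$
where
$$\psi_i=k_{y_i}+h_{y_i}\omega_i+h'_{y_i}\omega'_i,\qquad\|e\|\le CA\kappa\sqrt m,\qquad\|o-o'\|\le C\kappa\sqrt m .$$
Set $p'_l=0$, so that $\|p-p'\|_F^2\le1+4s$. From $g=Dp+q$, (6) and (8), we get
$$\|\bar o-\bar o'\|\le\sqrt2\big(\kappa\sqrt{1+4s}+4\kappa^2\sqrt m\big)\le C\kappa\sqrt s .$$

We claim that $\|(\langle z,x_i\rangle)_{i\ne l}\|>\kappa\sqrt s$. Suppose not. Then (9) gives $\|\psi\|\le C\kappa\sqrt m$. Evaluating $\psi$ on the groups $(0,0)$, $(1,0)$ and $(0,1)$ shows that
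$$A\le C\kappa\sqrt{m/s}\le C\sqrt\kappa<1 .$$
So $|a_y|=1$ for some $y$, and $\|e\|\le C\kappa^2m/\sqrt s\le C\kappa\sqrt s$.

Within this class $y$, define the linear functional
$$\Lambda=\tfrac12\operatorname{avg}_{(1,0)}+\tfrac12\operatorname{avg}_{(-1,0)}-\operatorname{avg}_{(0,0)},$$
where each average is over the indicated group. It has norm at most $C/\sqrt s$, and $\Lambda(\psi)=0$. By Lemma C.4, $\Lambda(o-o')\le-K\kappa/4$. Applying $\Lambda$ to (9) gives $K\kappa/4\le C\kappa$. Since $C$ does not depend on $K$, this is a contradiction for large $K$, which proves the claim.

Finally, write $z=\alpha x_l+z_\perp$ with $z_\perp\perp x_l$. All eight neurons have bounded preactivations at $x_l$, so $|\alpha|\le C$. The claim gives $\kappa\sqrt s<2\|z_\perp\|+\kappa|\alpha|$. As $s$ is large, $\|z_\perp\|\ge\kappa\sqrt s/4$, and the lemma follows. ∎

### C.3 Proof of Theorem 6.1

Part 1 follows from the construction, Lemma C.1 and (3).

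For part 2, the coefficients of both outputs depend only on the Gram matrix, the labels and the random draws. Applying an independent Haar-distributed orthogonal map to all inputs therefore rotates both outputs and preserves the joint law. Condition on the unrotated inputs, all random draws (including the attacker's), and the restriction of this map to $V$. The attacker's output is then fixed, while the component of $x_l$ orthogonal to the released weights has a uniformly random direction in a space of dimension at least $d-8$.

Let $\zeta$ be the cosine between this component and the corresponding component of $\tilde x$, with $\zeta=0$ if either vanishes. Concentration on the sphere gives
$$\Pr[\zeta^2>1/m]\le2e^{-(d-8)/(2m)}\le1/m .$$
Let $\vartheta$ be the angle between $x_l$ and $V$. By Cauchy–Schwarz,
$$\cos^2\angle(\tilde x,x_l)\le\cos^2\vartheta+\zeta^2\sin^2\vartheta .$$
Combining this with Lemma C.5, we get with probability at least $1-\gamma/2-C/m\ge1-\gamma$ that
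$$\cot^2\angle(\tilde x,x_l)\le\frac{\cot^2\vartheta+\zeta^2}{1-\zeta^2}\le\frac C{\kappa^2s}+\frac2m\le C_0^2\,\frac{d\log M}{m^2}.$$
The last step uses $\kappa^2s=25\pi_Km^2/(C_1d\log M)$ and $d\ge m$. ∎
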